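\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}
\title{The Total Length of Shortest Augmenting Paths Under Edge Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm pruneBAP solves the Bottleneck Assignment Problem by repeatedly removing the costliest edge of an assignment and repairing the assignment along an augmenting path. With $n$ agents and $n$ tasks, a run can contain order $n^2$ repairs, and a repair can reassign order $n$ tasks. We ask whether repairs can be both numerous and long. For shortest augmenting paths they cannot. In any sequence of edge removals that preserves a perfect matching, only $\OO((n/\ell)^2\log^2(2n/\ell))$ removals force $\ell$ or more reassignments. This count is tight, logarithm included. Consequently, $k$ shortest repairs make $\OO(n\sqrt{k}\log 2k)$ reassignments, while every online rule can be forced to make $\Omega(n\sqrt{k})$. On a network of diameter $D$, pruneBAP therefore needs $\OO(n^2D\log n)$ time steps with breadth-first search, in place of the known $\OO(n^3D)$. With greedy depth-first search, we show that the cubic bound is attained.
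\end{abstract}

\section{Introduction}

In the bottleneck assignment problem (BAP), $n$ tasks are allocated to $m\geq n$ agents so that the largest cost of an allocation is as small as possible. Primal methods for the BAP, which go back to~\cite{gross}, hold a complete assignment at all times and improve it step by step. The algorithm pruneBAP of Khoo, Wood, Manzie and Shames~\cite{khoo} is a primal method for agents that communicate over a network of diameter $D$. Each iteration discards the costliest edge in use and restores the assignment along an augmenting path, found by depth-first search (DFS) or breadth-first search (BFS).

In~\cite{khoo}, a bound of $\OO(mn^2D)$ time steps is obtained by multiplying the largest possible number of iterations by the duration of the longest possible search. Simulations there favour BFS, but this bound does not separate the two searches. We ask whether the two worst cases can occur together. More generally, if a bipartite graph loses its edges one at a time, how often can the shortest way to restore a maximum matching be long?

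The corresponding question for arriving vertices has been studied extensively~\cite{grove,chaudhuri,bosek}. The closest result is in~\cite{bhr}, where it is shown that $n$ arrivals produce $\OO(n\log n/\ell)$ shortest augmenting paths longer than $\ell$, and hence total length $\OO(n\log^2n)$. A tight lower bound for a malicious variant of the arrival model is given in~\cite{malicious}. For arriving edges, a growing path forces $\Omega(n)$ changes per update~\cite{bhr}. Few changes per edge update suffice if the matching need only be approximately maximum, see, e.g.,~\cite{solomon}, but then some tasks are left unassigned. For exact matchings under $k$ edge removals, we know of no earlier bound for shortest augmenting paths that improves on the trivial $\OO(kn)$.

We determine, up to a constant factor, how many removals can force $\ell$ reassignments. The answer is roughly $(n/\ell)^2$, as opposed to roughly $n/\ell$ for vertex arrivals. Thus $n$ removals can cost order $n^{3/2}$, yet all removals together cost only $\OO(n^2\log n)$ when $m=n$ and a perfect matching survives. If the matchings are allowed to shrink, the total is $\OO(n^2\log^2n)$. For pruneBAP, the result separates BFS from DFS by a factor of order at least $n/\log n$. Our subject is the cost of keeping a complete assignment throughout; protocols that only deliver a final matching can communicate less~\cite{blikstad}.

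The proof combines two arguments. The first is a sampling argument in the spirit of Karger's work on matroids~\cite{karger}. It shows that a long repair is usually visible from a small random set of tasks. The second is a dimension count for generic matrices~\cite{edmonds}, which shows that the view from a small set can change only a few times. Matrix representations are used in~\cite{kw} for the related purpose of compressing the cuts between a few terminals.

Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:main} treats arbitrary sequences of edge removals. Section~\ref{sec:compare} applies the results to pruneBAP and compares its two searches. Proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\G$ be a bipartite graph between a set of agents and a set $\B$ of $n\geq2$ tasks. We write $xy$ for the edge $\{x,y\}$ and $\oplus$ for symmetric difference. Logarithms have base $2$, and all implied constants are absolute.

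\begin{definition}[Matchings]
A matching is a set of pairwise disjoint edges. A vertex that it does not cover is free. A maximum cardinality matching (MCM) of $\G$ has $\nu(\G)$ edges. A set of tasks is matchable if some matching covers it, and a matching that covers $\B$ is an assignment.
\end{definition}

\begin{definition}[Augmenting path]
A path is augmenting relative to a matching if it joins two free vertices and its edges lie alternately outside and inside the matching.
\end{definition}

By Berge's theorem, a matching is an MCM exactly when it has no augmenting path.

\begin{definition}[Repair]
Let $\M$ be an MCM of $\G$ and let $e\in\M$. A repair is an augmenting path $\mathcal{P}$ in $\G-e$ relative to $\M\setminus\{e\}$. Its size is the number of tasks on it. The repair distance $d(\G,\M,e)$ is the least size of a repair, or $0$ if there is none.
\end{definition}

A repair exists exactly when $\nu(\G-e)=\nu(\G)$. A repair of size $\ell$ has $2\ell-1$ edges, and passing to $(\M\setminus\{e\})\oplus\mathcal{P}$ gives $\ell$ tasks a new agent. We count these as $\ell$ reassignments.

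\begin{definition}[Hard edge]
An edge $e$ is $\ell$-hard in $\G$ if $d(\G,\M,e)\geq\ell$ for some MCM $\M$ that contains $e$.
\end{definition}

The next notion is our main tool. It depends on the graph alone and not on a choice of matching.

\begin{definition}[Profile]
Let $\G^+$ be obtained from $\G$ by adding, for each task $x$, a twin task $x'$ with the same neighbours. Given $K\subseteq\B$, let $K'$ be its set of twins. The profile of $\G$ on $K$ is the family of sets $I\subseteq K\cup K'$ such that $(\B\setminus K)\cup I$ is matchable in $\G^+$.
\end{definition}

In other words, each task in $K$ may request zero, one or two agents, and every other task requests one. The profile records which requests can be met.

\section{Shortest Repairs Under Edge Removal}\label{sec:main}

We first set the edge weights aside and allow edges to be removed in any order.

\begin{assumption}\label{as:seq}
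The bipartite graphs $\G_0,\G_1,\dots,\G_f$ have task set $\B$ and satisfy $\G_t=\G_{t-1}-e_t$ for $1\leq t\leq f$. We write $\Delta:=\nu(\G_0)-\nu(\G_f)$.
\end{assumption}

\begin{problem}\label{prob}
Under Assumption~\ref{as:seq}, let $T(\ell)$ be the number of indices $t$ for which $e_t$ is $\ell$-hard in $\G_{t-1}$. Determine how large $T(\ell)$ can be.
\end{problem}

\subsection{Two Properties of Profiles}

A profile may have exponentially many members. Nevertheless, it can shrink only quadratically many times, however large the rest of the graph is.

\begin{lemma}[Proof in Appendix~\ref{ap:dim}]\label{lem:dim}
Fix $K\subseteq\B$. Suppose that a graph undergoes any number of edge removals, interleaved with $\Delta$ additions of an agent with arbitrary neighbours, and that it has an assignment at all times. Then at most $(2|K|+1)(|K|+\Delta)$ of the removals change the profile on $K$.
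\end{lemma}

On the other hand, the removal of a hard edge is likely to change the profile on a sparse random set.

\begin{lemma}[Proof in Appendix~\ref{ap:detect}]\label{lem:detect}
Let $\HH$ have an assignment, and let $e$ be $(3r+1)$-hard in $\HH$ for an integer $r\geq1$. Suppose that $p:=r^{-1}\log(4n/r)\leq1$. If $K$ contains each task independently with probability $p$, then $\HH$ and $\HH-e$ have different profiles on $K$ with probability at least $1/2$.
\end{lemma}

\subsection{The Number of Hard Removals}

Applying both lemmas to one random set $K$, shared by the whole sequence, gives the main result. Define
\[
z_\ell:=\frac{6n}{\ell}\log\frac{24n}{\ell}.
\]

\begin{theorem}[Proof in Appendix~\ref{ap:main}]\label{thm:main}
Under Assumption~\ref{as:seq}, for every integer $\ell$ with $2\leq\ell\leq n$,
\[
T(\ell)\leq\min\{n(n+\Delta),\;6z_\ell(z_\ell+\Delta)\}.
\]
\end{theorem}

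The number of agents does not appear in the bound. The logarithm enters the proof through sampling, but it cannot be removed.

\begin{proposition}[Proof in Appendix~\ref{ap:tight}]\label{prop:tight}
There is a constant $c>0$ such that, whenever $2\leq\ell\leq cn$, some sequence with $n$ agents, $n$ tasks and a perfect matching in $\G_f$ has $T(\ell)\geq c\min\{n,z_\ell\}^2$.
\end{proposition}

For $\Delta=0$ and $2\leq\ell\leq cn$, the answer to Problem~\ref{prob} is therefore $\Theta(\min\{n,z_\ell\}^2)$.

\subsection{The Total Number of Reassignments}

The shortest repair rule maintains an MCM as follows. When an edge of the current MCM is removed, it applies a repair of least size if one exists. Ties are broken arbitrarily.

\begin{corollary}[Proof in Appendix~\ref{ap:total}]\label{cor:total}
Under Assumption~\ref{as:seq}, if the shortest repair rule makes $k\geq1$ repairs, then their sizes sum to
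\[
\OO\big(k+n\sqrt{k}\log 2k+\Delta n\log^2n\big).
\]
This remains true if the MCM is replaced by an arbitrary MCM between removals, the replacements not being counted.
\end{corollary}

With $n$ agents we have $k\leq n^2$ and $\Delta\leq n$. The sum is then $\OO(n\sqrt{k}\log2k)$ if $\Delta=0$, and it is $\OO(n^2\log^2n)$ even if every edge is eventually removed.

\begin{remark}
A term of order $\Delta n$ is necessary, as the edge arrival example in~\cite{bhr} shows when it is run backwards. Removing both end edges of a path on $2j$ vertices lowers $\nu$ by one and replaces the unique MCM by a disjoint one with $j-1$ edges.
\end{remark}

\section{Comparing the Two Searches of pruneBAP}\label{sec:compare}

We recall pruneBAP from~\cite{khoo}. Its input is a complete bipartite graph with $m\geq n$ agents, edge weights $w$ and an initial assignment. Given the current assignment $\M$, an iteration selects a heaviest edge $\bar e\in\M$ and restricts the graph to the pruned edge set
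\[
\phi(\M):=\M\cup\{e\mid w(e)<w(\bar e)\}.
\]
It then removes $\bar e$ and searches for a repair, starting at the task of $\bar e$. If a repair is found, it is applied. Otherwise $\M$ solves the BAP and is returned.

The search \textsc{AugBFS} explores one whole level of agents per round, so it finds a shortest repair, of size $\ell$, in $\ell$ rounds. The search \textsc{AugDFS} either explores one agent and moves to that agent's task, or backtracks, in each round. We consider its greedy version from~\cite{khoo}, which follows the lightest edge from the current task to an unexplored agent. We count time as in~\cite{khoo}.

\begin{assumption}\label{as:time}
A round of either search takes $D$ time steps, and the remainder of an iteration takes $\OO(D)$ time steps.
\end{assumption}

\subsection{Breadth-First Search}

The following improvement requires no change to the algorithm.

\begin{theorem}[Proof in Appendix~\ref{ap:bfs}]\label{thm:bfs}
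Under Assumption~\ref{as:time}, a run of pruneBAP with \textsc{AugBFS} that makes $k\geq1$ repairs takes $\OO((k+n\sqrt{k}\log2k)D)$ time steps. Every run takes $\OO(mnD\log n)$ time steps and makes $\OO(mn\log n)$ reassignments.
\end{theorem}

The dependence on $k$ is correct up to the logarithm, and no other choice of repairs avoids it in the setting of Section~\ref{sec:main}.

\begin{proposition}[Proof in Appendix~\ref{ap:grid}]\label{prop:grid}
Let $m\geq n$ and $1\leq k\leq n^2/100$. There is an input on which pruneBAP with \textsc{AugBFS} makes exactly $k$ repairs, each of size at least $n/(20\sqrt{k})$. There is also a graph on which an adversary who sees the current assignment can, by $k$ removals with $\Delta=0$, force any rule that maintains an assignment to make $n\sqrt{k}/20$ reassignments.
\end{proposition}

\subsection{Depth-First Search}

The greedy choice of edges lowers the number of iterations in the simulations of~\cite{khoo}. It gives no such protection in the worst case.

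\begin{theorem}[Proof in Appendix~\ref{ap:dfs}]\label{thm:dfs}
For $m=n\geq4$, there is an input on which pruneBAP with greedy \textsc{AugDFS} makes at least $\lfloor n/4\rfloor^3/3$ reassignments. Under Assumption~\ref{as:time}, this run takes $\Omega(n^3D)$ time steps.
\end{theorem}

TABLE~\ref{tab} combines these results with the upper bounds of~\cite{khoo}. It does not account for message length, which can be greater for \textsc{AugBFS}.

\begin{table}[thpb]
\centering
\begin{tabular}{l||c|c}
Search & Greedy \textsc{AugDFS} & \textsc{AugBFS}\\
\hline\hline
Iterations & $\Theta(n^2)$ & $\Theta(n^2)$\\
Largest repair & $\Theta(n)$ & $\Theta(n)$\\
Reassignments & $\Theta(n^3)$ & $\Omega(n^2)$, $\OO(n^2\log n)$\\
Time steps$/D$ & $\Theta(n^3)$ & $\Omega(n^2)$, $\OO(n^2\log n)$
\end{tabular}
\caption{Worst-case behaviour of pruneBAP for $m=n$.}\label{tab}
\end{table}

\section{Conclusion}

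We found the largest number of edge removals that can each force $\ell$ reassignments while a perfect matching survives. It follows that shortest augmenting paths attain the best possible worst-case total up to a logarithmic factor. It also follows that the choice of search decides whether pruneBAP is cubic or nearly quadratic.

One logarithmic gap remains. Proposition~\ref{prop:tight} with $\ell=\lceil\log n\rceil$ shows that a total of order $n^2\log n$ is attained when the MCM may be replaced between removals. We do not know whether it is attained when the MCM changes only through repairs, as it does in pruneBAP.

\begin{thebibliography}{99}
\bibitem{gross} O.~Gross, ``The bottleneck assignment problem,'' RAND Corporation, Paper P-1630, 1959.
\bibitem{khoo} M.~Khoo, T.~A. Wood, C.~Manzie and I.~Shames, ``A distributed augmenting path approach for the bottleneck assignment problem,'' arXiv:2011.09606, 2020.
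\bibitem{grove} E.~F. Grove, M.-Y. Kao, P.~Krishnan and J.~S. Vitter, ``Online perfect matching and mobile computing,'' \emph{Proc. WADS}, 1995.
\bibitem{chaudhuri} K.~Chaudhuri, C.~Daskalakis, R.~D. Kleinberg and H.~Lin, ``Online bipartite perfect matching with augmentations,'' \emph{Proc. INFOCOM}, 2009.
\bibitem{bosek} B.~Bosek, D.~Leniowski, P.~Sankowski and A.~Zych, ``Online bipartite matching in offline time,'' \emph{Proc. FOCS}, 2014.
\bibitem{bhr} A.~Bernstein, J.~Holm and E.~Rotenberg, ``Online bipartite matching with amortized $O(\log^2n)$ replacements,'' \emph{J. ACM}, vol.~66, 2019. arXiv:1707.06063.
\bibitem{malicious} J.~Baligacs, B.~Bosek, P.~Putra, M.~Soko{\l}owski and A.~Zych-Pawlewicz, ``A tight lower bound for malicious online bipartite matching with limited recourse budget,'' arXiv:2608.22524, 2026.
\bibitem{solomon} N.~Solomon and S.~Solomon, ``A generalized matching reconfiguration problem,'' arXiv:1803.05825, 2018.
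\bibitem{blikstad} J.~Blikstad, J.~van den Brand, Y.~Efron, S.~Mukhopadhyay and D.~Nanongkai, ``Nearly optimal communication and query complexity of bipartite matching,'' \emph{Proc. FOCS}, 2022.
\bibitem{karger} D.~R. Karger, ``Random sampling and greedy sparsification for matroid optimization problems,'' \emph{Math. Program.}, vol.~82, 1998.
\bibitem{edmonds} J.~Edmonds, ``Systems of distinct representatives and linear algebra,'' \emph{J. Res. Nat. Bur. Standards}, vol.~71B, 1967.
\bibitem{kw} S.~Kratsch and M.~Wahlstr\"om, ``Representative sets and irrelevant vertices: New tools for kernelization,'' \emph{J. ACM}, vol.~67, 2020.
\bibitem{mason} J.~H. Mason, ``On a class of matroids arising from paths in graphs,'' \emph{Proc. London Math. Soc.}, vol.~25, 1972.
\bibitem{eisenbud} D.~Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995, ch.~13.
\bibitem{es} P.~Erd\H{o}s and H.~Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg}, vol.~12, 1963.
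\end{thebibliography}

\appendix

\subsection{Auxiliary lemmas}

We use four published facts. For vertex sets $S$ and $Y$ of a finite directed graph, let $\lambda(S,Y)$ be the largest number of vertex-disjoint directed paths from $S$ to $Y$, where a single vertex counts as a path.

\begin{lemma}[Proof in \cite{mason}]\label{lem:gammoid}
For fixed $Y$, the map $S\mapsto\lambda(S,Y)$ is the rank function of a matroid. By reversing arcs, so is $S\mapsto\lambda(Y,S)$.
\end{lemma}

We write $\cl$ for matroid closure. If every path from $S$ to $Y$ meets $W$, then shortening paths gives $\lambda(S\cup W,Y)=\lambda(W,Y)$, so $S\subseteq\cl(W)$ in the first matroid. The same holds in the second matroid for paths from $Y$ to $S$. We call this the separation property.

\begin{lemma}[Proof in \cite{edmonds}]\label{lem:generic}
Let $X$ have a row for each agent and a column for each task, with a separate indeterminate for each edge and zeros elsewhere. The submatrix $X_Y$ of columns in $Y$ has full column rank if and only if $Y$ is matchable.
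\end{lemma}

We work over $\mathbb{R}$. By the Cauchy--Binet formula, the condition is then equivalent to $\det(X_Y^\top X_Y)$ being a nonzero polynomial.

\begin{lemma}[Proof in \cite{eisenbud}]\label{lem:prime}
Let $R$ be a polynomial ring over $\mathbb{R}$ in finitely many variables. If $\mathfrak{p}\subsetneq\mathfrak{q}$ are prime ideals of $R$, then $R/\mathfrak{q}$ has smaller transcendence degree over $\mathbb{R}$ than $R/\mathfrak{p}$.
\end{lemma}

\begin{lemma}[Proof in \cite{es}]\label{lem:girth}
For every $g\geq3$, there is a $5$-regular graph with girth at least $g$ and $\OO(4^g)$ vertices.
\end{lemma}

Passing to the bipartite double cover, we may take this graph to be bipartite. We also need the following sampling lemma.

\begin{lemma}\label{lem:sample}
Let $W_0,\dots,W_r$ be disjoint sets in a matroid with rank function $\rho$. Suppose that each $x\in W_j$, $1\leq j\leq r$, has a proxy element $\hat x$, that the proxies are distinct, and that
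\begin{enumerate}
\item[i.] $x,\hat x\in\cl(W_{j-1})$;
\item[ii.] for every set $S$ of proxies with $\hat x\notin S$, if $x\notin\cl(S)$ then $\hat x\notin\cl(S)$.
\end{enumerate}
Select each proxy independently with probability $p$. Then the closure of the selected set contains $W_r$ with probability at least $1-\rho(W_0)(1+p)^{-r}$.
\end{lemma}

\emph{Proof.} Let $S_j$ be the set of selected proxies of elements of $W_1\cup\dots\cup W_j$, with $S_0=\emptyset$. Put
\[
\delta_j:=\rho(W_j\cup S_j)-\rho(S_j),\quad g_j:=\rho(S_j)-\rho(S_{j-1}).
\]
By i., $W_j\cup S_j\subseteq\cl(W_{j-1}\cup S_{j-1})$. Hence $\delta_j+g_j\leq\delta_{j-1}$.

Given $S_{j-1}$, reveal the choices for $W_j$ one at a time. Call $x\in W_j$ open if, just before its turn, it lies outside the closure of the proxies selected so far. By ii., the turn of an open element raises the rank with conditional probability $p$. So $\EE g_j$ is at least $p$ times the expected number of open elements. Every element that is not open lies in $\cl(S_j)$, so at least $\delta_j$ elements are open. Therefore $(1+p)\EE\delta_j\leq\EE\delta_{j-1}$, and
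\[
\Pr(\delta_r\geq1)\leq\EE\delta_r\leq\rho(W_0)(1+p)^{-r}.\qquad\square
\]

\subsection{Proof of Lemma~\ref{lem:dim}}\label{ap:dim}

Put $C:=\B\setminus K$ and $Z:=K\cup K'$. For a graph $\HH$ in the sequence, let $X$ be the matrix of $\HH^+$ from Lemma~\ref{lem:generic}. Since $C$ is matchable, $S:=X_C^\top X_C$ is invertible over the field of rational functions. Consider the symmetric matrix
\[
\Gamma:=X_Z^\top X_Z-X_Z^\top X_CS^{-1}X_C^\top X_Z .
\]
For $I\subseteq Z$, the Schur complement formula gives
\[
\det S\cdot\det\Gamma[I,I]=\det(X_{C\cup I}^\top X_{C\cup I}).
\]
Thus $I$ belongs to the profile if and only if $\det\Gamma[I,I]\neq0$.

Let $R$ be the real polynomial ring with one variable for each of the $|K|(2|K|+1)$ entries of $\Gamma$ on or above the diagonal. Let $\mathfrak{p}(\HH)\subseteq R$ consist of the polynomial relations that these entries satisfy identically. It is the kernel of a homomorphism into a field, so it is prime. Let $\Phi(\HH)$ be the transcendence degree of $R/\mathfrak{p}(\HH)$, that is, of the field generated by the entries of $\Gamma$. Then
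\[
0\leq\Phi(\HH)\leq|K|(2|K|+1).
\]

First, consider the removal of an edge $e$. It sets to zero the indeterminates of $e$ and of its twin edge. The entries of $\Gamma$ are polynomials divided by $\det S$, and $\det S$ stays nonzero because $\HH-e$ has an assignment. Every relation therefore survives the substitution, so $\mathfrak{p}(\HH)\subseteq\mathfrak{p}(\HH-e)$. If the profile changes, then it loses a member $I$, and $\det\Gamma[I,I]=0$ is a new relation. By Lemma~\ref{lem:prime}, a removal never increases $\Phi$, and a removal that changes the profile decreases $\Phi$ by at least one.

Next, consider the addition of an agent. It appends a row $(y_C^\top,y_Z^\top)$ to $(X_C,X_Z)$. Put $v:=y_Z-X_Z^\top X_CS^{-1}y_C$. Subtracting combinations of the columns in $C$ from those in $Z$ does not alter the Schur complement. With coefficient matrix $S^{-1}X_C^\top X_Z$, this turns the new Gram matrix into
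\[
\begin{pmatrix}S+y_Cy_C^\top&y_Cv^\top\\ vy_C^\top&\Gamma+vv^\top\end{pmatrix}.
\]
By the Sherman--Morrison formula, its Schur complement is
\[
\Gamma+\frac{vv^\top}{1+y_C^\top S^{-1}y_C}.
\]
These entries lie in the field generated by the old entries, the $2|K|$ coordinates of $v$ and one scalar. Hence $\Phi$ increases by at most $2|K|+1$.

The total decrease of $\Phi$ is thus at most $|K|(2|K|+1)+\Delta(2|K|+1)$, which proves the lemma.

\subsection{Proof of Lemma~\ref{lem:detect}}\label{ap:detect}

Choose an assignment $\M\ni e$ with $d(\HH,\M,e)\geq3r+1$. Let $b$ be the task of $e$ and put $\bar\M:=\M\setminus\{e\}$. Let $F$ be the set of agents that are free in $\bar\M$, and let $\mu(i)$ be the task of an agent $i\notin F$.

Form a directed graph on the agents, the task $b$ and the twins of the tasks other than $b$. It has arcs
\begin{itemize}
\item from $b$ to each of its neighbours in $\HH-e$;
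\item from each agent $i\notin F$ to every other neighbour of $\mu(i)$;
\item from each twin $\mu(i)'$ to every neighbour of $\mu(i)$, including $i$.
\end{itemize}
No arc enters $b$ or a twin, and no arc leaves $F$. Repairs of size $j$ correspond to directed paths with $j$ arcs from $b$ to $F$.

Let level $A_j$ be the set of agents at distance $j$ from $b$. The levels $A_1,\dots,A_{3r}$ avoid $F$, so together they have at most $n$ agents. Hence $|A_c|\leq n/r$ for some $c$ with $r+1\leq c\leq2r$. If $i\in A_j\setminus F$, then all arcs from $i$ and from $\mu(i)'$ end at levels at most $j+1$. In particular, no path skips a level on its way up. Define
\begin{align*}
P&:=\{\mu(i)'\mid i\in A_1\cup\dots\cup A_r,\ \mu(i)\in K\},\\
Q&:=\{i\in A_{2r+1}\cup\dots\cup A_{3r}\mid\mu(i)\in K\}.
\end{align*}
These sets are independent, since they depend on disjoint sets of tasks. As $1+p\geq2^p$ for $0\leq p\leq1$, we have
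\begin{equation}\label{eq:quarter}
|A_c|(1+p)^{-r}\leq(n/r)2^{-pr}=1/4.
\end{equation}

\emph{Step 1: the first $r$ levels.} Condition on $Q$ and use the matroid with rank $\rho(S)=\lambda(S,Q\cup F)$. We apply Lemma~\ref{lem:sample} with $W_j=A_{r+1-j}$, the proxy of an agent $i$ being $\mu(i)'$. The separation property gives condition i.\ and $\rho(W_0)\leq|A_c|$.

For condition ii., let $S$ be a set of twins with $\mu(i)'\notin S$ and $i\notin\cl(S)$. There are $\rho(S)+1$ disjoint paths from $S\cup\{i\}$ to $Q\cup F$, and one of them must start at $i$. None contains $\mu(i)'$, since no arc enters it. Prefixing the arc from $\mu(i)'$ to $i$ shows that $\mu(i)'\notin\cl(S)$.

By~(\ref{eq:quarter}), $A_1\subseteq\cl(P)$ with probability at least $3/4$. Since $b\in\cl(A_1)$, in that event
\begin{equation}\label{eq:source}
\lambda(P\cup\{b\},Q\cup F)=\lambda(P,Q\cup F).
\end{equation}

\emph{Step 2: the last $r$ levels.} Condition instead on $P$ and use the rank $\rho(S)=\lambda(P,S)$. We apply Lemma~\ref{lem:sample} with $W_j=A_{2r+j}$, each agent being its own proxy. Condition ii.\ is trivial. The first agent on a path from $P$ has level at most $r+1$. So the separation property gives condition i., $\rho(W_0)\leq|A_c|$ and $F\subseteq\cl(A_{3r})$. By~(\ref{eq:quarter}), with probability at least $3/4$ we have $F\subseteq\cl(Q)$, that is,
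\begin{equation}\label{eq:sink}
\lambda(P,Q\cup F)=\lambda(P,Q).
\end{equation}

\emph{Step 3: a request that needs $e$.} With probability at least $1/2$, both~(\ref{eq:source}) and~(\ref{eq:sink}) hold. In that event, take $u:=\lambda(P,Q)$ disjoint paths from $P$ to $Q$. Let $P_0$ and $Q_0$ be their sets of first and last vertices, and put
\[
Y:=(\B\setminus\mu(Q_0))\cup P_0 .
\]
This set has the form $(\B\setminus K)\cup I$ with $I\subseteq K\cup K'$.

The set $Y$ is matchable in $\HH^+$. Indeed, modify $\bar\M$ along each path by giving the first agent to the twin, and each later agent to the task of the preceding agent. This covers $Y\setminus\{b\}$ without using an agent in $F$, so $e$ can be added.

Suppose that a matching $\M'$ of $(\HH-e)^+$ covers exactly the tasks in $Y$. Each of the $u+1$ tasks in $P_0\cup\{b\}$ is covered by $\M'$ and not by $\bar\M$, so it starts a path component of $\M'\oplus\bar\M$. This path goes from tasks to agents along $\M'$ and from agents to tasks along $\bar\M$. It ends at an agent in $F$ or at a task in $\mu(Q_0)$. In particular, the $u+1$ components are distinct. Omitting the tasks covered by $\bar\M$ turns them into $u+1$ disjoint directed paths from $P\cup\{b\}$ to $Q\cup F$. This contradicts~(\ref{eq:source}) and~(\ref{eq:sink}). Hence $I$ is in the profile of $\HH$ and not in that of $\HH-e$.

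\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}

Let $\HH_t$ be $\G_t$ together with $n-\nu(\G_t)$ dummy agents, each adjacent to all tasks. When $\nu$ drops, we add the new dummy agent first and remove $e_t$ afterwards. This gives a sequence as in Lemma~\ref{lem:dim}, with $\Delta$ additions.

If $e_t$ is $\ell$-hard in $\G_{t-1}$, then it is $\ell$-hard in $\HH_{t-1}$. To see this, extend a witnessing MCM $\M$ by matching its free tasks to the dummy agents. A repair in $\HH_{t-1}$ exists because $\nu(\G_t)=\nu(\G_{t-1})$. If such a repair avoids the dummy agents, it is a repair in $\G_{t-1}$. Otherwise, its part after the last dummy agent starts at a task that is free in $\M$, and this part is a repair in $\G_{t-1}$. In both cases the size is at least $\ell$.

For the first bound, consider $\Psi:=\sum_{x\in\B}\min\{\deg x,n\}\leq n^2$ in the graphs with dummy agents. After the removal of a $2$-hard edge, all neighbours of its task are matched to other tasks in the witnessing assignment. That task then has degree at most $n-1$, so $\Psi$ has dropped by one. No removal increases $\Psi$, and an addition increases it by at most $n$. Hence $T(\ell)\leq n(n+\Delta)$.

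This implies the second bound if $z_\ell\geq n$. Suppose that $z_\ell<n$, which forces $\ell\geq6$. Put $r:=\lfloor(\ell-1)/3\rfloor$ and $p:=r^{-1}\log(4n/r)$. Since $\ell/6\leq r\leq n/3$, we have $3\leq pn\leq z_\ell<n$. Draw $K$ as in Lemma~\ref{lem:detect}, and count the removals that change the profile on $K$. Lemma~\ref{lem:detect} bounds their expected number from below and Lemma~\ref{lem:dim} from above. Using $\EE|K|^2\leq(pn)^2+pn$, we obtain
\begin{align*}
T(\ell)/2&\leq\EE\big[(2|K|+1)(|K|+\Delta)\big]\\
&\leq2(pn)^2+3pn+(2pn+1)\Delta\\
&\leq3z_\ell(z_\ell+\Delta).
\end{align*}

\subsection{Proof of Proposition~\ref{prop:tight}}\label{ap:tight}

Let $h,s\geq1$ be integers. Let $R$ be a $5$-regular bipartite graph with $N$ vertices and girth at least $2h+4$, and let $F$ be a perfect matching of $R$. Construct a graph $J$ as follows.
\begin{itemize}
\item Each vertex of $R$ becomes two hub tasks.
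\item Each edge $uv$ of $R$ becomes a chain, meaning a path with $s+1$ agents and $s$ tasks. One end agent is joined to both hub tasks of $u$, and the other to both hub tasks of $v$.
\item On the chain of each edge in $F$, one task is designated a port.
\item There are $N/2+1$ filler tasks, joined to all agents of $J$.
\end{itemize}
Then $J$ has $5N(s+1)/2$ agents, and it has one more task than it has agents.

\emph{Claim.} For each port $x$, there is a matching of $J$ that leaves only $x$ free, such that every alternating path from $x$ to another port contains at least $hs$ tasks.

Let $x$ lie on the chain of $uv\in F$. In $R$, grow a ternary tree of depth $h$ from each of $u$ and $v$, using only edges outside $F$. One edge outside $F$ is left unused at each root. Let $U$ be the set of vertices of the two trees. By the girth condition, the trees and $uv$ together form an induced tree, and each vertex outside $U$ has at most one neighbour in $U$.

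Every vertex of $R$ now claims two incident edges. Each root claims $uv$ and its unused edge. Every other vertex in $U$ claims its parent edge and its edge in $F$. The graph $R-U$ has minimum degree at least $4$. Orient it so that in-degree and out-degree differ by at most one at each vertex, and let each of its vertices claim two incoming edges. Only $uv$ is claimed twice, so $5N/2-(2N-1)=N/2+1$ edges are unclaimed.

Match the hub tasks of each vertex to the adjacent end agents of the chains that it claims. The remainder of a chain that is claimed once has a perfect matching. So does the remainder of the chain of $uv$ once $x$ is omitted. On each unclaimed chain, match one end agent to a filler task and match the remainder internally. Only $x$ is left free.

An alternating path from $x$ must follow its chain to a hub task of $u$ or $v$. Consider a hub task of a vertex in $U$ of depth less than $h$. The end agent of a chain claimed by that vertex leads only to the other hub task of the same vertex. The three remaining chains lead to its children, contain no port, and cannot be left before their far ends. The path therefore traverses $h$ whole chains before it can reach another port. This proves the claim.

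Let $J^*$ be a copy of $J$ with the roles of agents and tasks exchanged. Join every port of $J$ to every port of $J^*$ by a cross edge. The resulting graph has $5N(s+1)+1$ vertices on each side and $N^2/4$ cross edges. For a cross edge $xy$, the matchings of the claim for $x$ and $y$ form, together with $xy$, a perfect matching with no other cross edge.

Remove all cross edges but one, in any order. When $xy$ is removed, a perfect matching survives, so the matching just described has a repair. A repair that starts at $x$ can traverse cross edges only from $J$ to $J^*$, so it uses exactly one. That edge differs from $xy$ in at least one end. By the claim in $J$ or in $J^*$, the repair contains at least $hs$ tasks or at least $hs$ agents, and it has equally many of each. Thus $T(hs)\geq N^2/4-1$.

Finally, let $n/\ell$ exceed a large constant, and put $h:=\lfloor\frac1{10}\log(n/\ell)\rfloor$ and $s:=\lceil\ell/h\rceil\leq\ell$. Lemma~\ref{lem:girth} gives a graph of the required girth with $\OO((n/\ell)^{2/5})$ vertices. Let $R$ consist of as many disjoint copies of it as $5N(s+1)+1\leq n$ permits. Then $hs\geq\ell$ and $N=\Omega(n/s)=\Omega(\min\{n,z_\ell\})$. Adding isolated edges brings the number of tasks to $n$.

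\subsection{Proof of Corollary~\ref{cor:total}}\label{ap:total}

At most $\min\{k,T(\ell)\}$ repairs have size $\ell$ or more, whichever MCMs are used. By Theorem~\ref{thm:main}, the sizes sum to at most
\[
k+\sum_{\ell=2}^n\min\{k,6z_\ell^2\}+6\Delta\sum_{\ell=2}^nz_\ell .
\]
The last term is $\OO(\Delta n\log^2n)$. Split the middle sum at $L:=n\log(2k)/\sqrt{k}$. The terms with $\ell\leq L$ contribute at most $kL$. For $\ell>L$ we have $\log(24n/\ell)=\OO(\log2k)$, and $\sum_{\ell>L}\ell^{-2}\leq2/L$. These terms contribute $\OO(n^2\log^2(2k)/L)$. Both contributions are $\OO(n\sqrt{k}\log2k)$.

\subsection{Proof of Theorem~\ref{thm:bfs}}\label{ap:bfs}

Suppose that an iteration removes $\bar e$ and replaces $\M$ by $\M'$. Then $\M'\subseteq\phi(\M)\setminus\{\bar e\}$, and the largest weight in $\M'$ is at most $w(\bar e)$. Hence $\phi(\M')\subseteq\phi(\M)\setminus\{\bar e\}$, even if weights are tied. The other edges that are pruned lie outside $\M'$ and need no repair.

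The successful iterations are therefore an execution of the shortest repair rule with $\Delta=0$ and $k\leq mn$. Their numbers of search rounds equal the sizes of their repairs. The final, unsuccessful search has at most $n$ rounds. Corollary~\ref{cor:total} gives the first bound. The remaining bounds follow because $n\sqrt{k}\log2k=\OO(\max\{k,n^2\}\log n)$.

\subsection{Proof of Proposition~\ref{prop:grid}}\label{ap:grid}

Put $q:=\lfloor(n-1)/2\rfloor$. Take two disjoint paths
\[
b_0,\alpha_1,b_1,\dots,\alpha_q,b_q\quad\text{and}\quad a_0,\beta_1,a_1,\dots,\beta_q,a_q,
\]
where $a_i,\alpha_i$ are agents and $b_i,\beta_i$ are tasks. Add an isolated edge if $n$ is even, and add $m-n$ isolated agents. We will also add some cross edges $b_ia_j$. The agents $\alpha_i$ must take all but one of the tasks $b_i$, so every assignment has exactly one cross edge and is determined by it. The assignments with cross edges $b_ia_j$ and $b_{i'}a_{j'}$ differ on a single cycle, which contains
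\begin{equation}\label{eq:taxi}
1+|i-i'|+|j-j'|
\end{equation}
tasks.

Put $g:=\lceil\sqrt{k+1}\rceil\leq2\sqrt{k}$ and $s:=\lfloor q/(2g)\rfloor$. The hypothesis gives $n\geq10$ and $2g\leq2n/5\leq q$. Hence $s\geq q/(4g)\geq n/(20\sqrt{k})$. List the points $(2su,sv)$, $0\leq u,v<g$, by increasing $u$, with $v$ increasing for even $u$ and decreasing for odd $u$. In the distance $|i-i'|+|j-j'|$, the successor of a point is strictly closer to it than every other later point.

Use the first $k+1$ points $(i,j)$ as cross edges $b_ia_j$, with weights $k+1,k,\dots,1$. Give weight $0$ to the other edges constructed above and weight $k+2$ to all remaining pairs. Start pruneBAP at the assignment of the first cross edge. By~(\ref{eq:taxi}), each shortest repair leads to the next cross edge, and no repair exists for the last one. So there are exactly $k$ repairs, each of size greater than $s$.

For the second statement, omit the edges of weight $k+2$ and remove the cross edge in use, $k$ times. By~(\ref{eq:taxi}), each removal forces more than $s$ reassignments.

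\subsection{Proof of Theorem~\ref{thm:dfs}}\label{ap:dfs}

Put $q:=\lfloor n/4\rfloor$. For each side $\sigma\in\{L,R\}$ and $1\leq i\leq q$, take a task $x_i^\sigma$ and an agent $y_i^\sigma$. For $1\leq j\leq q$, take tasks $\beta_j,\gamma_j$ and agents $a_j,u_j$. The other $n-4q$ tasks are paired with their own agents at weight $0$ and play no role. The light edges are
\begin{align*}
\text{weight }1:&\quad x_i^\sigma y_i^\sigma,\quad\beta_jy_q^L,\quad\gamma_ju_j;\\
\text{weight }2:&\quad x_i^\sigma y_{i-1}^\sigma\ (i\geq2),\quad\beta_jy_q^R,\quad\gamma_ja_j;\\
\text{weight }3:&\quad\beta_ju_j.
\end{align*}
The listed edges are those in the concatenation of the lists
\[
\Lambda_j:=(\beta_ja_j,\ x_j^La_j,\ x_j^Ra_j,\ x_{j+1}^La_j,\ \dots,\ x_q^La_j,\ x_q^Ra_j)
\]
for $j=1,\dots,q$. Their weights exceed $3$ and decrease strictly along the concatenation. All remaining pairs are heavier than every listed edge.

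Each listed edge $e$ determines an assignment $\M(e)$. The assignment $\M(\beta_ja_j)$ consists of all edges $x_i^\sigma y_i^\sigma$, the edges $\beta_hu_h,\gamma_ha_h$ for $h<j$, and the edges $\beta_ha_h,\gamma_hu_h$ for $h\geq j$. The assignment $\M(x_i^\sigma a_j)$ is obtained from it by moving $x_i^\sigma$ to $a_j$, moving $x_h^\sigma$ to $y_{h-1}^\sigma$ for all $h>i$, and moving $\beta_j$ to $y_q^\sigma$.

The heaviest edge of $\M(e)$ is $e$. When $e\in\Lambda_j$ is removed, the available edges are the light edges and the later listed edges, and the only free agent is $a_j$. We show that the search turns $\M(e)$ into the assignment of the next listed edge.

\emph{Case $e=\beta_ja_j$.} The search starts at $\beta_j$ and explores $y_q^L,y_{q-1}^L,\dots,y_1^L$. The tasks $x_h^L$ with $h<j$ have no available listed edge, so it backtracks to $x_j^L$. The only available listed edge there leads to $a_j$. The result is $\M(x_j^La_j)$.

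\emph{Case $e=x_i^\sigma a_j$.} Let $\tau$ be the side opposite to $\sigma$. The search explores $y_i^\sigma,\dots,y_q^\sigma$ along edges of weight $1$ and arrives at $\beta_j$. It continues through $y_q^\tau,\dots,y_1^\tau$. While backtracking, it tries the available listed edges at $x_1^\tau,x_2^\tau,\dots$ in turn.

An edge to $a_h$ with $h>j$ leads to $\beta_h$. Both $y_q^L$ and $y_q^R$ have been explored, so this branch reaches only $u_h$ and $\gamma_h$ and fails. The search therefore succeeds at the first task on side $\tau$ whose edge to $a_j$ is available. That edge is the successor $e'$ of $e$ in $\Lambda_j$, and the result is $\M(e')$. If $e$ is last in $\Lambda_j$, the search instead returns to $\beta_j$ and continues through $u_j$ and $\gamma_j$ to $a_j$. For $j<q$, the result is $\M(\beta_{j+1}a_{j+1})$.

Started at $\M(\beta_1a_1)$, pruneBAP thus removes every listed edge in an iteration of its own. The repair for $x_i^La_j$ contains the tasks $x_h^L$ and $x_h^R$ for all $h\geq i$. The number of reassignments is therefore at least
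\[
\sum_{1\leq j\leq i\leq q}2(q-i+1)=\frac{q(q+1)(q+2)}{3}.
\]
Each agent on a repair is explored in a separate round, so the run takes $\Omega(n^3D)$ time steps.

\end{document}
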